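# Minimum Entropy Estimation with Outliers: how far can the estimate be moved?

Claude

*Autonomous unpublished manuscript*

**Summary.** Regression parameters can be estimated by minimizing the entropy of a kernel estimate built on the symmetrized residuals. We study the global minimizer, with no truncation and a deterministic bandwidth $h_n\to0$, $nh_n\to\infty$, when the design is i.i.d. and a proportion $\alpha_n\to\alpha$ of the responses is arbitrary. In the location model the breakdown point is $0.2271$ for every symmetric error density. In regular models with a finitely supported design, the bias is $O(\sqrt\alpha)$ for small $\alpha$. Continuous designs behave differently. Under boundedness and non-degeneracy conditions, with $h_n=n^{-\gamma+o(1)}$, $\gamma<1$ and $\alpha<(1-\gamma)/(2-\gamma)$, the values to which the estimate can be moved form asymptotically a sublevel set of the entropy, whose level we give exactly. Consistency then requires precisely that $\alpha_n\log(1/h_n)\to0$. In linear models without intercept the breakdown point is $(1-\gamma)/(2-\gamma)$, yet any smaller $\alpha>0$ allows a bias of order $h_n^{-\alpha_n/(1-2\alpha_n)}$. With an intercept, the breakdown point depends on the asymmetry of the design and can be arbitrarily small.

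**Key words:** Breakdown point, entropy, maximum bias, robustness, semi-parametric models

## 1 Introduction

We observe $N=n+q$ pairs $(X_i,Y_i)$ whose design points are i.i.d. with distribution $\xi$. The first $n$ responses are *regular*,
$$Y_i=\eta(\bar\theta,X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\bar\theta$ is interior to $\Theta\subset\mathbb R^p$ and the errors are i.i.d., independent of the design, with an unknown symmetric density $f$. The other $q$ responses are *outliers*. They are arbitrary, and may depend on all design points and regular responses. Their proportion $\alpha_n=q/N$ tends to some $\alpha\in[0,1)$. With $e_i(\theta)=Y_i-\eta(\theta,X_i)$, the estimator is any global minimizer of
$$\hat H_n(\theta)=-\int\hat f^\theta\log\hat f^\theta,\qquad \hat f^\theta(u)=\frac1{2N}\sum_{i=1}^N\{K_h[u-e_i(\theta)]+K_h[u+e_i(\theta)]\}.\tag{2}$$
Here $K_h=K(\cdot/h)/h$, the kernel $K$ is a symmetric density of bounded variation with $\int|u|K(u)du<\infty$, and $h=h_n\to0$, $nh_n\to\infty$.

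This method is due to Pronzato and Thierry (2001). It was studied as a candidate for adaptive estimation by Pronzato, Thierry and Wolsztynski (2004) (PTW below), see also Wolsztynski et al. (2005). For replicated designs, PTW propose to average the entropies computed at the different design points. For general designs they pool all residuals, as in (2). Their simulations, with outliers added at randomly allocated design points, suggest that the pooled estimator is robust. We ask what the worst outliers can do, and whether pooling has a price.

Let $\mathcal A_n$ be the set of all $\theta$ that minimize the criterion for some choice of the outliers. The estimator *resists* if, for all choices, minimizers exist and stay in one compact set. It *breaks down* if every compact set can be emptied of minimizers by a suitable choice (Donoho and Huber, 1983). We call $\alpha^*$ the *breakdown point* if, with probability tending to one, the estimator resists when $\alpha<\alpha^*$ and breaks down when $\alpha>\alpha^*$.

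To our knowledge, neither $\mathcal A_n$ nor $\alpha^*$ has been determined for (2). Beran (1978) proves a local robustness property for the related Hellinger estimator of location, and Donoho and Liu (1988) treat minimum distance functionals in general. For the quadratic Rényi entropy, Fan et al. (2016) study consistency, and Chen et al. (2018) bound the error in a one-parameter linear model with outliers. Breakdown points are known for redescending $M$-estimators (Huber, 1984) and modal regression (Feng et al., 2020), whose criteria are sums over the residuals. We borrow two devices from the robustness literature. One is to place the outliers exactly on a false regression surface (Martin et al., 1989). The other is to let them copy the sample at a distance (Donoho and Huber, 1983).

Section 2 collects the entropy inequalities that we need, and Section 3 treats the location model. The main result, Theorem 3 in Section 4, identifies $\mathcal A_n$ for continuous designs. It shows that the vanishing bandwidth used in the search for adaptivity also lets a vanishing proportion of outliers destroy consistency. Section 5 gives breakdown points in linear models.

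## 2 Entropy of contaminated residuals

We write $H$ for entropy, $\mathcal I$ for mutual information and $\kappa(t)=-t\log t-(1-t)\log(1-t)$. The inequalities of Fano and of data processing are used freely (Cover and Thomas, 2006). Constants $C,c$ may change from line to line. All $o_P(1)$ terms are uniform in the parameters considered and in the outliers.

Let $S$ be a random sign, $Z$ a variable with density $K$, and $I$ a uniform index in $\{1,\dots,N\}$, all independent. Given the data, $\hat H_n(\theta)$ is the entropy of $U=Se_I(\theta)+hZ$. Put $B=\mathbf 1\{I>n\}$, $G_n(\theta)=H(U|B=0)$, $O_n(\theta)=H(U|B=1)$ and $Q_n(\theta)=H(B|U)$. Then
$$\hat H_n=(1-\alpha_n)G_n+\alpha_nO_n+\kappa(\alpha_n)-Q_n,\qquad0\le Q_n\le\kappa(\alpha_n).\tag{3}$$
By Fano's inequality, $Q_n\to0$ when the two groups of residuals can be told apart with vanishing error. In the same way, a kernel estimate based on $k$ points has entropy between $H(K_h)=H(K)+\log h$ and $H(K_h)+\log k$. The upper bound is approached when the points move apart.

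We need two continuity properties.

**(C1)** If $\ell$ takes at most $M$ values, a change $d$ in total variation of the law of $(\ell,U)$ changes $H(\ell|U)$ and $H(\ell)$ by at most $d\log M+\kappa(d)$. To see this, write the two laws as mixtures with a common component of weight $1-d$ and condition on the component.

**(C2)** Entropy is $L^1$-continuous on any uniformly bounded family of densities under which $\log(1+|u|)$ is uniformly integrable. This follows from dominated convergence on $[-T,T]$ and from
$$-\log\|g\|_\infty\int_{|u|>T}g\ \le\ -\int_{|u|>T}g\log g\ \le\ \int_{|u|>T}(\varphi-g\log\varphi),\tag{4}$$
where $\varphi$ is the Cauchy density.

In the next two lemmas, $h_n=n^{-\gamma+o(1)}$ with $0\le\gamma<1$, and $0<\omega<1-\gamma$. The pairs $(X_i,\zeta_i)$, $i\le k=n^{1+o(1)}$, are i.i.d., with $\zeta_i$ independent of $X_i$ and $\mathrm E\log(1+|\zeta|)<\infty$. The case $\zeta=0$ is allowed. We put $\Theta_n=\{\theta\in\Theta:\|\theta-\bar\theta\|\le n^\omega\}$.

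**Lemma 1.** *Suppose that $|\eta(\theta,x)-\eta(\theta',x)|\le C\|\theta-\theta'\|$ on the support of $\xi$. Let $\hat g$ be the kernel estimate, symmetrized or not, based on the $\zeta_i+\eta(\theta',X_i)-\eta(\theta,X_i)$, and let $g=\mathrm E\hat g$. Then $\|\hat g-g\|_1$ and $H(\hat g)-H(g)$ are $o_P(1)$, uniformly in $\theta,\theta'\in\Theta_n$.*

*Proof.* Take $T=n^{\omega'}$ with $\omega<\omega'<1-\gamma$. Since $\operatorname{var}\hat g(u)\le Cg(u)/(kh)$, the integral $\int_{-T}^T|\hat g-g|$ has mean at most $C\sqrt{T/(kh)}\le n^{-c}$. One observation changes it by at most $2/k$. By McDiarmid's (1989) inequality, it exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-kn^{-1/2}/2)$. It is also $(C/h)$-Lipschitz in $(\theta,\theta')$, because $K$ has bounded variation. A net of mesh $n^{-2}$ has polynomial size, so the supremum is $O_P(n^{-c})$.

Both densities are eventually bounded by $n$. For $x,y\in[0,n]$ we have $|x\log x-y\log y|\le C(|x-y|+n^{-2})\log n$. Hence the contributions of $[-T,T]$ to the two entropies differ by $o_P(1)$.

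A variable $U$ drawn from $\hat g$ can leave $[-T,T]$ only if $|\zeta_I|+|Z|>T/2$. This event does not involve $(\theta,\theta')$ and has unconditional probability $o(1/\log n)$. Moreover $K(Z)/(2kh)\le\hat g(U)\le C/h$, and $\log K(Z)$ is integrable. The tail of $\hat g$ therefore contributes $o_P(1)$ to both mass and entropy. For $g$ the same follows from (4), since $|U|\le2(|\zeta|+|Z|)$ when $|U|>T$. ∎

**Lemma 2.** *Let $M_t\le\infty$ be the supremum of the density of $\zeta+t^\top X$. With probability tending to one, simultaneously for all $t\in\mathbb R^p$, the kernel estimate based on the $\zeta_i+t^\top X_i$ has entropy at least $-\log(M_t+n^{-\omega})-C$.*

*Proof.* Slabs in $\mathbb R^{p+1}$ form a Vapnik–Chervonenkis class. With probability tending to one, the empirical measure therefore satisfies $P_k(A)\le2P(A)+C(\log k)/k$ for all slabs $A$ (Boucheron et al., 2005, Theorem 5.1). Every interval of length $h$ then contains a proportion at most $Ch(M_t+n^{-\omega})$ of the points. Since $\sum_j\sup_{[j,j+1]}K<\infty$, the estimate is bounded by $C(M_t+n^{-\omega})$. ∎

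Translation and symmetrization preserve this lower bound.

The last lemma limits the entropy that the outliers can save through a change of parameter. It also shows that a nearly maximal saving forces them to be concentrated or remote.

**Lemma 3.** *Let $(W,V)$ take finitely many values, with $|V|\le C_0L$ and $h\le1\le L$. Let $Z_0,Z_1$ be independent of it and of each other, with density $K$. Let $g_0,g_1$ be the densities of $U_0=W+hZ_0$ and $U_1=W+V+hZ_1$, and put $D=H(U_1)-H(U_0)$. Then*
$$D\le H[V+h(Z_1-Z_0)]-H(K_h),\tag{5}$$
$$D\le\{1-\tfrac12P(U_0\in A)\}\log(L/h)+C,\tag{6}$$
*where $A=\{u:|u|\le(C_0+1)L,\ g_0(u)\le(Lh)^{-1/2}\}$ and $C$ depends only on $C_0$ and $K$.*

*Proof.* For any density $\varphi$, let
$$M=\frac{g_0(U_0)\,\varphi(U_1-U_0)}{g_1(U_1)\,K_h(hZ_0)}.$$
Integrating over $Z_0,Z_1$ and then averaging over $(W,V)$ gives $\mathrm EM\le\iint g_0(u)\varphi(v-u)\,du\,dv=1$. Now $D$ is the expectation of
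$$\Gamma=\log\frac{g_0(U_0)}{g_1(U_1)}=\log M+\log K_h(hZ_0)-\log\varphi(U_1-U_0).$$
Taking for $\varphi$ the density of $U_1-U_0$ and applying Jensen's inequality gives (5).

Next let $\varphi$ be the Cauchy density with scale $L$. We always have
$$\Gamma\le\log(L/h)+M+C+\log[1+(U_1-U_0)^2/L^2].$$
When $U_0\in A$ we also have
$$\Gamma\le\tfrac12\log(L/h)+\varphi(U_1)/g_1(U_1)+C+\log(1+U_1^2/L^2).$$
The remainders have bounded expectations on the events where they are used. Indeed $\mathrm E\{\varphi(U_1)/g_1(U_1)\}\le1$ and $|U_1-U_0|\le L(C_0+|Z_0|+|Z_1|)$, while $|U_0|\le(C_0+1)L$ when $U_0\in A$. This proves (6). ∎

## 3 Breakdown in the location model

Let $\eta(\theta,x)=\theta$ and $\Theta=\mathbb R$. For $W$ with density $g$ and $U=S(W-a)$, define
$$\sigma(g,a)=H(S|U)=\frac12\int\psi[g(a+u),g(a-u)]\,du,$$
where $\psi(s,t)=(s+t)\log(s+t)-s\log s-t\log t$. Since
$$H(U)=H(g)+\log2-\sigma(g,a),\tag{7}$$
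the estimator maximizes $\sigma(\hat g,\cdot)$, with $\hat g$ the kernel estimate based on all the $Y_i$. The index $\sigma(g)=\sup_a\sigma(g,a)$ is affine invariant, lies in $(0,\log2]$, and equals $\log2$ when $g$ is symmetric.

The function $\psi$ is nonnegative, concave and homogeneous of degree one, hence superadditive and nondecreasing. The ratio $\kappa(\alpha)/(1-\alpha)=\psi[1,\alpha/(1-\alpha)]$ increases strictly from $0$ to $\infty$. We denote by $\alpha^*(s)$ the unique root of
$$\kappa(\alpha)=(1-\alpha)s.$$

**Lemma 4.** *Let $g=(1-\alpha)g_0+\alpha g_1$ be a mixture of two densities.*

*(i) If $\tau>0$, $\alpha+\tau\le1/2$ and $\kappa(\alpha+\tau)<(1-\alpha)\sigma(g_0)$, then $\sigma(g,\cdot)$ has maximizers, and they lie between the $\tau$ and $1-\tau$ quantiles of $g_0$.*

*(ii) If $\alpha g_1\ge\beta g_0(2A-\cdot)$, then $\sigma(g,A)\ge\psi(1-\alpha,\beta)$.*

*(iii) If the mass of $g_1$ escapes to $+\infty$, then $\sigma(g,a)\le(1-\alpha)\sigma(g_0)+o(1)$, uniformly for bounded $a$.*

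*Proof.* (i) Monotonicity gives $\sigma(g)\ge(1-\alpha)\sigma(g_0)$. For $a$ outside the quantiles, the sign of $U$ predicts $S$ with error probability at most $\alpha+\tau$. Fano's inequality then gives $\sigma(g,a)\le\kappa(\alpha+\tau)$. Existence follows from the continuity (C1).

(ii) By superadditivity and symmetry, the integrand $\psi[g(A+u),g(A-u)]$ is at least $[g_0(A+u)+g_0(A-u)]\psi(1-\alpha,\beta)$.

(iii) With $B$ the mixture component, $\sigma(g,a)\le(1-\alpha)\sigma(g_0,a)+\alpha\sigma(g_1,a)+H(B|U)$. The last two terms tend to zero by Fano's inequality. ∎

**Theorem 1.** *In the location model, for every symmetric $f$, the breakdown point is $\alpha^*(\log2)=0.22709\ldots$ For smaller $\alpha$, the set $\mathcal A_n$ lies in a fixed bounded interval with probability tending to one.*

*Proof.* When $h_n\to0$ and $nh_n\to\infty$, kernel estimates are $L^1$-consistent for every density (Devroye, 1983). By (C1), the estimate based on the regular observations has index $\log2-o_P(1)$. If $\alpha<\alpha^*(\log2)$, Lemma 4(i) applies with a fixed $\tau$.

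If $\alpha>\alpha^*(\log2)$, take the outliers $2A-W_i$, where the $W_i$ are an independent sample from $f(\cdot-\bar\theta)$. By (C1) and Lemma 4(ii), $\sigma(\hat g,A)\ge\kappa(\alpha)-o_P(1)$ for all $A$, and $\kappa(\alpha)>(1-\alpha)\log2$. By Lemma 4(iii), a given compact set contains no maximizer once $A$ is large. ∎

The same proof applies to the untruncated global version of Beran's (1978) estimator, which corresponds to $\psi(s,t)=2\sqrt{st}$. The Cauchy–Schwarz inequality replaces (C1) and Fano's inequality. The equation becomes $2\sqrt{\alpha(1-\alpha)}=1-\alpha$, so the breakdown point is $1/5$.

## 4 Bias in nonlinear regression

Write $\delta_\theta(x)=\eta(\bar\theta,x)-\eta(\theta,x)$. We begin with replicated designs, for which a small proportion of outliers has a small effect.

Let $\xi$ give weights $\xi^j>0$ to $X^1,\dots,X^m$. Assume that $\Theta$ is compact, that each $\eta(\cdot,X^j)$ is continuously differentiable, and that $\delta_\theta$ vanishes at all the $X^j$ only for $\theta=\bar\theta$. Assume also that $f$ has finite Fisher information $i(f)$ and that
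$$\mathbf M_F=i(f)\sum_j\xi^j\nabla\eta(\bar\theta,X^j)\nabla\eta(\bar\theta,X^j)^\top$$
is nonsingular. The pooled criterion is $H(U)$, and the averaged criterion of PTW is $H(U|X_I)$. Put $\Lambda=\log2+H(\xi)$ for the first and $\Lambda=\log2$ for the second.

**Theorem 2.** *Under these assumptions, let $\rho\in(0,1)$ and let $\alpha>0$ be small enough. With probability tending to one, all $\theta\in\mathcal A_n$ satisfy*
$$(\theta-\bar\theta)^\top\mathbf M_F(\theta-\bar\theta)\le2(1+\rho)\alpha\Lambda.$$
*If $p=1$ and the $|\nabla\eta(\bar\theta,X^j)|$ are positive and distinct, then with probability tending to one some choice of the outliers makes the left side at least $2(1-\rho)\alpha\Lambda$ for all minimizers.*

*Proof.* Let $\ell=(S,X_I)$. Since $H(U|\ell)$ does not depend on $\theta$, the estimator minimizes $J_n(\theta)=\mathcal I(\ell;U)$, or $\mathcal I(\ell;U|X_I)$ for the averaged criterion. Let $J_n^{\rm out}$ be the same quantity given $B=1$. Let $J$ be its analogue for $(S,X)$ and $\varepsilon+S\delta_\theta(X)$.

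Use the chain rule, $L^1$-consistency at each design point, (C1), and $\mathcal I(\ell;B)=o_P(1)$. They give
$$J_n=(1-\alpha)J+\alpha J_n^{\rm out}-Q+o_P(1),\qquad0\le Q\le Q_n,\quad 0\le J_n^{\rm out}\le\Lambda+o_P(1).$$
As $J(\bar\theta)=0$, any minimizer has $J_n(\theta)\le\alpha\Lambda+o_P(1)$, and thus $(1-\alpha)J(\theta)\le\alpha\Lambda+\kappa(\alpha)+o_P(1)$. The function $J$ is continuous and vanishes only at $\bar\theta$. So $t=\theta-\bar\theta$ is small when $\alpha$ is small.

Partition $\mathbb R$ into finitely many intervals $E_k$, with $F_k=\int_{E_k}f>0$ and $D_k=\int_{E_k}f'$. By martingale convergence, $i_0=\sum_kD_k^2/F_k$ can be made arbitrarily close to $i(f)$. With probability tending to one,
$$P\{U\in E_k\,|\,\ell=(s,X^j)\}=F_k-s\delta_\theta(X^j)D_k+o(\|t\|)+O(\alpha).$$
Data processing and a second-order expansion of the information in this finite table give, for both criteria,
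$$J_n(\theta)\ge\tfrac12i_0\sum_j\xi^j\delta_\theta(X^j)^2-o(\|t\|^2)-O(\alpha\|t\|+\alpha^2).$$
Comparison with $J_n(\theta)\le\alpha\Lambda+o_P(1)$ proves the upper bound.

Now let $p=1$. We have $J(\theta)\sim\frac12\mathbf M_Ft^2$ as $t\to0$. Indeed, $\sqrt f$ is differentiable in $L^2$. The integrand of $J$ is bounded by a multiple of the variance over $\ell$ of $\sqrt{f(u-S\delta_\theta(X))}$, and is equivalent to twice that variance where $f>0$.

Choose $\theta'$ with $\mathbf M_F(\theta'-\bar\theta)^2=(2-\rho)\alpha\Lambda$, and set $Y_i=\eta(\theta',X_i)$ for $i>n$. Then $J_n^{\rm out}(\theta')=0$, so $J_n(\theta')\le(1-\rho/4)\alpha\Lambda+o_P(1)$ for small $\alpha$. If $\mathbf M_Ft^2<2(1-\rho)\alpha\Lambda$, the $2m$ numbers $\pm[\eta(\theta',X^j)-\eta(\theta,X^j)]$ are uniformly separated. Since $h\to0$, $U$ then determines $B$, and also $\ell$ when $B=1$, with vanishing error. Hence $J_n(\theta)\ge\alpha\Lambda-o_P(1)$, and $\theta$ is not a minimizer. ∎

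In the location model, with a compact $\Theta$, the maximum bias is thus $\{2\alpha\log2/i(f)\}^{1/2}$ to first order. In regression, pooling adds the entropy of the design to the constant. This suggests a more serious effect when $\xi$ is continuous.

From now on we assume that
$$\|f\|_\infty<\infty,\qquad\mathrm E\log(1+|\varepsilon|)<\infty,\qquad h_n=n^{-\gamma+o(1)},\quad0\le\gamma<1,\tag{8}$$
and we consider two settings.

**(N)** $\Theta$ is compact and, for all $\theta\ne\theta'$, the function $d=\eta(\theta,\cdot)-\eta(\theta',\cdot)$ satisfies $|d|\le C_0\|\theta-\theta'\|$ on the support of $\xi$ and $H[d(X)]\ge\log\|\theta-\theta'\|-C$.

**(L)** $\eta(\theta,x)=\theta^\top x$, $\Theta=\mathbb R^p$, and $X$ has a bounded density with bounded support.

Under (L) the density of $t^\top X$ is at most $C/\|t\|$, so the two inequalities of (N) also hold. Define
$$\Delta(\theta)=H[\varepsilon+S\delta_\theta(X)]-H(f),\qquad\alpha_\gamma=\frac{1-\gamma}{2-\gamma},$$
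$$r_n=\frac{\alpha_n}{1-2\alpha_n}\,[H(f)-H(K)+\log(1/h_n)].$$
The function $\Delta$ is the excess entropy of the true symmetrized residuals. It is continuous by (C2), and positive except at $\bar\theta$.

**Theorem 3.** *Assume (8), either (N) or (L), and $\alpha<\alpha_\gamma$. For every $\rho>0$, with probability tending to one:*

*(i) every $\theta\in\mathcal A_n$ satisfies $\Delta(\theta)\le r_n+\rho$;*

*(ii) for every $\theta'\in\Theta$ with $\Delta(\theta')\le r_n-\rho$, the outliers $Y_i=\eta(\theta',X_i)$ put all minimizers within distance $\rho$ of $\theta'$.*

*Proof.* We first record three estimates. With $L(\theta)=1+\|\theta-\bar\theta\|$,
$$|\Delta(\theta)-\log L(\theta)|\le C.\tag{9}$$
The lower bound holds because adding an independent variable increases entropy. The upper bound follows by comparison with a Cauchy density of scale $L(\theta)$.

By data processing, adding $hZ$ to $\varepsilon+S\delta_\theta(X)$ increases its entropy by at most $H(f*K_h)-H(f)$, which tends to zero by (C2). Lemma 1 therefore gives
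$$G_n(\theta)=H(f)+\Delta(\theta)+o_P(1)\quad\text{on }\Theta_n.\tag{10}$$

Under (L), the density of $v^\top X$ is $L^1$-continuous in $v\neq0$, since the density of $X$ is $L^1$-continuous under invertible linear maps. Rescaling by $\|t\|$ and using (C2), we get
$$H[S(t+w)^\top X+\zeta]=H(St^\top X)+o(1),\qquad\|t\|\to\infty,\tag{11}$$
uniformly for bounded $w$ and for $\zeta=\varepsilon$, $hZ$ or $h(Z_1-Z_0)$.

The proof now has three steps.

**A) All minimizers lie in $\Theta_n$.** Since $\alpha<\alpha_\gamma$, we can choose $\omega<1-\gamma$ with $(1-\alpha)\omega>\alpha$ and $(1-2\alpha)\omega>\alpha\gamma$. By (9), the second inequality ensures that $\{\Delta\le r_n\}\subset\Theta_n$ for large $n$.

Under (N), $\Theta_n=\Theta$ eventually. Under (L), Lemma 2 gives $G_n\ge\omega\log n-C$ outside $\Theta_n$, while $O_n$ varies by at most $\log2q$. By (3), outside $\Theta_n$,
$$\hat H_n(\theta)-\hat H_n(\bar\theta)\ge[(1-\alpha_n)\omega-\alpha_n]\log n-C\to\infty.$$
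So minimizers exist and belong to $\Theta_n$.

**B) Proof of (i).** Let $\theta$ be a minimizer, $L=L(\theta)$ and $D=O_n(\bar\theta)-O_n(\theta)$. By (3) and (10),
$$(1-\alpha_n)\Delta(\theta)\le\alpha_nD+Q_n(\theta)+o_P(1).\tag{12}$$
Apply Lemma 3 with $W=Se_I(\theta)$ and $V=-S\delta_\theta(X_I)$, where $I$ is uniform among the outliers. By (6) and (9), $D\le\Delta(\theta)+\log(1/h)+C$. If $\alpha=0$, then $Q_n\le\kappa(\alpha_n)\to0$ and (i) follows.

If $\alpha>0$, then $r_n\to\infty$, and there is nothing to prove under (N). Under (L), suppose that $\Delta(\theta)\ge r_n$. Then $L\to\infty$ and
$$(1-\alpha_n)\Delta(\theta)\ge\alpha_n[\Delta(\theta)+\log(1/h)]-C.$$
With (9) and (12), this gives $D\ge\log(L/h)-C$. By (6), the outliers give mass $O[1/\log(L/h)]$ to the set $A$ of Lemma 3.

The regular residuals give $A$ a mass tending to one. Indeed, their expected kernel estimate is bounded by $C/L$ and has vanishing mass outside $[-(C_0+1)L,(C_0+1)L]$. The complement of $A$ within this interval has length at most $(Lh)^{1/2}$. Lemma 1 transfers the conclusion to the estimate itself. Hence $Q_n(\theta)=o_P(1)$.

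Finally, apply Lemma 1 with the kernel $K*K$ to the design points of the outliers. With (5) and (11), this gives
$$D\le H(f)+\Delta(\theta)-H(K_h)+o_P(1).$$
Substitution in (12) yields $\Delta(\theta)\le r_n+o_P(1)$.

**C) Proof of (ii).** Only those $n$ with $r_n\ge\rho$ matter. For them $q\ge cn/\log n$, so Lemma 1 applies to the outliers. We have $O_n(\theta')=H(K_h)$. Suppose that a minimizer $\theta$ satisfies $\|\theta-\theta'\|>\rho$. By (3) and (10),
$$0\ge(1-\alpha_n)[\Delta(\theta)-\Delta(\theta')]+\alpha_n[O_n(\theta)-H(K_h)]-Q_n(\theta)-o_P(1).\tag{13}$$
Lemma 1, (9) and $L(\theta')\le L(\theta)(1+\|\theta-\theta'\|)$ give
$$O_n(\theta)\ge\log\|\theta-\theta'\|-C\ge\Delta(\theta')-\Delta(\theta)-C,$$
where the last constant depends on $\rho$. Therefore
$$(1-2\alpha_n)[\Delta(\theta)+r_n-\Delta(\theta')]\le C\alpha_n+\kappa(\alpha_n)+o_P(1).$$
This is impossible if $\alpha=0$, because the bracket is at least $\rho$.

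If $\alpha>0$, it forces $\Delta(\theta)$ to be bounded and $\Delta(\theta')\to\infty$, which is impossible under (N). Under (L), $\theta$ is then bounded and $\|\theta'\|\to\infty$. At $\theta$, the regular residuals are tight while those of the outliers leave every bounded set, so $Q_n(\theta)=o_P(1)$. By Lemma 1 and (11), $O_n(\theta)=H(f)+\Delta(\theta')+o_P(1)$. Now (13) gives
$$(1-2\alpha_n)[r_n-\Delta(\theta')]\le o_P(1),$$
a contradiction. ∎

**Corollary.** *Under the assumptions of Theorem 3, the estimator is consistent uniformly over the outliers if and only if $\alpha_n\log(1/h_n)\to0$. Under (L), with $0<\alpha<\alpha_\gamma$,*
$$h_n^{\alpha_n/(1-2\alpha_n)}(\mathcal A_n-\bar\theta)\ \longrightarrow\ \Big\{t:\ H(St^\top X)\le\frac{(1-\alpha)H(f)-\alpha H(K)}{1-2\alpha}\Big\}$$
*in probability for the Hausdorff distance, with the convention $H(0)=-\infty$.*

*Proof.* The first claim follows from Theorem 3, the continuity and positivity of $\Delta$, and (9). For the second, use (11) and the fact that $t\mapsto\exp H(St^\top X)$ is continuous, homogeneous of degree one, and positive away from zero. ∎

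*Example 1.* PTW use $\eta(\theta,x)=\theta_1\exp(-\theta_2x)$ with ten equally weighted points in $[1,2]$. Take for $\Theta$ a compact rectangle in $(0,\infty)^2$. Pooling multiplies the radius of the ellipsoid in Theorem 2 by $(\log20/\log2)^{1/2}\simeq2.08$.

Now let $X$ be uniform on $[1,2]$. We check (N), with $d$ divided by $\|\theta-\theta'\|$. The map $\theta\mapsto(\partial_x\eta,\partial_x^2\eta)$ is an injective immersion for each $x$, so $|d'|+|d''|\ge c$. As $d'''$ is bounded, $\{|d'|<t\}$ has length $O(t)$. Since $d$ has at most two monotone branches,
$$H[d(X)]\ge\mathrm E\log|d'(X)|-\log2\ge-C.$$
Theorem 3 therefore applies under (8). Any fixed proportion $\alpha\in(0,\alpha_\gamma)$ of outliers, however small, can asymptotically place the estimate anywhere in $\Theta$.

## 5 Breakdown in linear regression

Besides (L), we consider the model with intercept $\eta(\theta,x)=a+b^\top x$, where $(a,b)$ is unrestricted and $X$ is as in (L). Let $g_v$ be the density of $v^\top X$, and define
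$$s_\xi=\min_{\|v\|=1}\sigma(g_v).$$
The minimum is attained, by (C1). It equals $\log2$ for a centrally symmetric design.

**Theorem 4.** *Assume (8). Under (L), the breakdown point is $\alpha_\gamma$. In the model with intercept it is $\min\{\alpha_\gamma,\alpha^*(s_\xi)\}$.*

*Proof.* Under (L), step A above shows that the estimator resists when $\alpha<\alpha_\gamma$.

Let $\alpha>\alpha_\gamma$, in either model. Put the outliers on a hyperplane $\theta'$ with slope $Rv$, $v\neq0$, and let $R\to\infty$ for fixed $n$. The numbers $\pm v^\top X_i$ are almost surely distinct, so $O_n\to H(K_h)+\log2q$ uniformly on compact sets. By Lemma 2, $G_n\ge-C$ everywhere. On a given compact set we thus have, for large $R$,
$$\hat H_n\ge[\alpha(1-\gamma)-o(1)]\log n.$$
On the other hand,
$$\hat H_n(\theta')\le H(K_h)+(1-\alpha_n)\log2n+\log2=[1-\alpha-\gamma+o(1)]\log n.$$
The second bound is the smaller when $\alpha>\alpha_\gamma$, so the estimator breaks down.

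Now take the model with intercept and $\alpha<\min\{\alpha_\gamma,\alpha^*(s_\xi)\}$. Step A excludes $\|b-\bar b\|>n^\omega$, whatever $a$ is. For the other slopes, Lemma 1 shows that the kernel estimate based on the regular $Y_i-b^\top X_i$ is within $o_P(1)$ in $L^1$ of the density of
$$\bar a+(\bar b-b)^\top X+\varepsilon+hZ.$$
This density has index at least $s_\xi$. Indeed, adding independent symmetric noise to $W$ adds to $S(W-a)$ a variable independent of $(S,W)$, which cannot decrease $\sigma$. By (7), (C1) and Lemma 4(i), the best intercept for each such $b$ lies between two fixed quantiles of that kernel estimate. These are bounded over $\|b-\bar b\|\le n^\omega$, so the estimator resists.

It remains to treat $\alpha>\alpha^*(s_\xi)$. We may take $\bar a=0$. Choose $b'$ such that the density $g_0$ of $W=\varepsilon+(\bar b-b')^\top X$ satisfies $\kappa(\alpha)>(1-\alpha)\sigma(g_0)$. This is possible by (C1), on taking $\bar b-b'$ large in a direction that attains $s_\xi$. Next choose $\beta\in(0,\alpha)$ with
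$$\psi(1-\alpha,\beta)>(1-\alpha)\sigma(g_0).$$
For $\lfloor\beta N\rfloor$ of the outliers, set $Y_i=2A+b'^\top X_i-W_i$, where the $W_i$ are independent copies of $W$. For the others, of proportion $\lambda_n\to\alpha-\beta$, set $Y_i=A+b'^\top X_i$.

The second group fixes the slope. In each of the three groups, the entropy of the unsymmetrized kernel estimate depends on $b$ alone. The criterion exceeds the weighted average of these entropies by an amount in $[0,\log6]$. Lemmas 2 and 1 give, for all $a$ and $A$,
$$\hat H_n(a,b)\ge\lambda_n\log\min\{1,\|b-b'\|\}-C,\qquad\hat H_n(a,b')\le\lambda_n\log h+C.$$
Any minimizer therefore has $\|b-b'\|\le Ch$.

The first group then moves the intercept. For such $b$, consider the kernel estimates based on the $Y_i-b^\top X_i$ in the regular group and in the first group of outliers. By Lemma 1, they are within $o_P(1)$ in $L^1$ of $g_0$ and of $g_0(2A-\cdot)$ respectively. By (C1) and Lemma 4(ii), the estimate $\hat g$ based on all the observations satisfies
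$$\sigma(\hat g,A)\ge\psi(1-\alpha,\beta)-o_P(1).$$
By Lemma 4(iii), once $A$ is large, $\sigma(\hat g,a)\le(1-\alpha)\sigma(g_0)+o_P(1)$ for $a$ in a given compact set. By (7), $(A,b)$ is then strictly better than $(a,b)$, and the estimator breaks down. ∎

*Example 2.* Take $h_n=n^{-1/5}$, with $f$ and $K$ standard normal. For $\eta=\theta x$ and $X$ uniform on $[-1,1]$, the breakdown point is $4/9$. Nevertheless, with $\alpha_n=1/4$, the Corollary gives a maximum bias equivalent to $\sqrt{\pi e/2}\;n^{1/10}$. A high breakdown point thus coexists with a bias that diverges as the sample grows.

Now add an intercept, and let $X$ be uniform on $\bigcup_{j=1}^m[2^j-\frac12,2^j+\frac12]$, $m\ge2$, which mimics a sequence of doubling doses. The sums $2^i+2^j$, $i\le j$, are distinct even integers. Any reflection therefore matches at most one pair of intervals, and $s_\xi=(2/m)\log2$. Table 1 gives the resulting breakdown points, which tend to zero as $m$ increases.

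**Table 1.** Breakdown point given by Theorem 4 for the straight-line model with intercept and the design of Example 2

| $m$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\alpha^*$ | 0.227 | 0.137 | 0.071 | 0.030 | 0.013 |

All these results concern global minimization with a deterministic bandwidth. They do not cover data-driven bandwidths or a local search started from a robust estimate. For replicated designs with $p>1$, Theorem 2 gives only an outer bound, and the exact shape of $\mathcal A_n$ remains open.
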